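# Depth–Channel Limit Laws for the Tangent Kernel of Convolutional ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent kernel (NTK) stays random when depth is comparable to width. For convolutional networks (CNNs), it has been open whether the kernel has a limit as the depth $L$ and the channel count $C$ grow proportionally. We settle this question for zero-padded ReLU CNNs. Our starting point is the top-layer reduction identity behind the learning-rate laws of Wu et al. (2026). After reweighting by the Perron vector of the convolution, it becomes an exact conservation law, and the conserved overlaps converge to a matrix diffusion. We prove that the NTK matrix of any finite set of non-parallel inputs converges in law, to a limit that does not depend on the angles between the inputs. We give the law of a diagonal entry in closed form, with its exact mean and dispersion. The same diffusion yields the full Lyapunov spectrum of the input–output Jacobian.

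## 1 Introduction

Predictions about early training, such as the largest stable learning rate, are often read off the NTK (Jacot et al., 2018). The kernel is deterministic at infinite width, but it fluctuates in deep networks. For ReLU multilayer perceptrons (MLPs), Hanin and Nica (2020b) showed that the normalized second moment of a diagonal entry is within constant factors of $e^{5L/\text{width}}$. They asked for an exact description of the kernel's statistics and left CNNs open. Matveev et al. (2026) found numerically that the NTK dispersion of critical tanh CNNs is approximately a function of $L/C$. They posed the identification of a joint depth–width limit for CNNs as an open problem.

The obstacle is weight sharing. In an MLP, the squared norm of the signal is a product of independent gains. In a CNN, each gain depends on a spatial covariance matrix, which can change by order one in a single layer.

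A tool for this obstacle comes from hyperparameter transfer. Wu et al. (2026) use a sign symmetry to show that a circularly padded ReLU layer preserves, in conditional mean, the overlap of any two parameter derivatives. They treat zero padding as an error term. We weight the sites so that the identity is exact under zero padding. The overlaps then move only on the scale of $C$ layers, while all other spatial statistics relax in a bounded number of layers. This separation of scales gives the joint limit.

**Main contributions.**

- We prove that the full NTK matrix has a joint depth–channel limit, which sees the inputs only through their norms (Proposition 1).
- We give the joint law of the output and the diagonal NTK in closed form (Proposition 2). MLPs are a special case.
- We show that with global average pooling, even the mean kernel per layer depends on $L/C$.
- We compute every Lyapunov exponent of the Jacobian (Proposition 3). For $3\times3$ filters on $n\times n$ maps, asymptotically $4n^2/9$ of them are positive (Proposition 4).

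**Organization.** Sec. 2 discusses earlier work. Sec. 3 states the limit laws, and Sec. 4 evaluates them for standard architectures. Secs. 5 and 6 give conclusions and limitations. All proofs are in the appendices.

## 2 Related Works

**Finite-depth tangent kernels.** Hanin and Nica (2020a) proved log-normal limits for gradients of MLPs. Hanin and Nica (2020b) and Seleznova and Kutyniok (2022) study low moments of the MLP kernel. We obtain a limit law, include off-diagonal entries, and allow convolution.

**Convolutional networks.** Xiao et al. (2018) analyze signal propagation and Arora et al. (2019) compute the NTK, both with infinitely many channels. In that regime, deep kernels lose information about the data (Xiao et al., 2020). Proposition 1 shows that finite-channel fluctuations do not restore it.

**Diffusion limits and Lyapunov exponents.** Li et al. (2022) derive a covariance diffusion for MLPs whose activation is shaped toward the identity. Jakub and Nica (2024) and Li and Nica (2024) treat the angle between two inputs of an unshaped ReLU MLP; the angle drift in our proof is the one found there. Our matrix noise is that of Brownian motion on positive definite matrices (Norris et al., 1986). Computing Lyapunov exponents from volumes follows Newman (1986). Kogler et al. (2026) study the exponent of the activation norm in leaky ReLU MLPs.

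**Overlap identities.** The sign-symmetry argument appears for MLPs in Hanin and Nica (2020a) and Jelassi et al. (2023). We build on its convolutional form, Lemma 1 of Wu et al. (2026). Our reweighting is a Doob transform, and probing a Gram matrix with Gaussian directions is standard in randomized trace estimation.

## 3 Methods

We first fix the model (Sec. 3.1) and the constants through which its geometry enters (Sec. 3.2). We then state the three limit laws.

### 3.1 Architecture and initialization

**Spatial geometry.** Let $\Lambda\subset\mathbb Z^d$ be a finite set of sites. Let $\mathcal K=-\mathcal K\ni0$ be a finite set of filter offsets whose steps connect $\Lambda$. The matrix $(\mathbf 1\{q-p\in\mathcal K\})_{p,q\in\Lambda}$ has Perron eigenvalue $\lambda$ and a positive eigenvector $\psi$ with $\sum_p\psi_p^2=1$. All arrays are extended by zero outside $\Lambda$.

**Network.** Let $\sigma(z)=\sqrt2\max(z,0)$, with $\sigma'(0)=0$. The input $x^{(0)}=x$ has $C_0$ channels, and $C_\ell=C$ for $\ell\ge1$. Define
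$$
x^{(\ell)}_{j,p}=\sigma\Big(\frac1{\sqrt{\lambda C_{\ell-1}}}\sum_{i,\,\Delta\in\mathcal K}w^{(\ell)}_{ji\Delta}\,x^{(\ell-1)}_{i,p+\Delta}\Big),\qquad
f(x)=\frac1{\sqrt C}\sum_{j=1}^C w^{(L+1)}_j\!\cdot Hx^{(L)}_j. \tag{1}
$$
All weights are independent standard Gaussians. The fixed matrix $H\ne0$ specifies the head: $H=I$ flattens, and $H=\mathbf 1^\top/|\Lambda|$ is global average pooling. The NTK is $\Theta(x,x')=\nabla_wf(x)\cdot\nabla_wf(x')$.

He initialization has $|\mathcal K|$ in place of $\lambda$, which multiplies $f^2$ and $\Theta$ by $(\lambda/|\mathcal K|)^L$. Write $\|x^{(\ell)}\|_\psi^2=C_\ell^{-1}\sum_{j,p}\psi_p(x^{(\ell)}_{j,p})^2$. By homogeneity, we assume that all inputs have $\|x\|_\psi=1$.

**Joint limit.** We fix $\Lambda,\mathcal K,H$ and the inputs, and let $C\to\infty$ with $L/C\to t\in(0,\infty)$.

### 3.2 Geometric constants

Put $\mu_p=\psi_p^2$ and
$$
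P_p(\Delta)=\frac{\psi_{p+\Delta}}{\lambda\psi_p},\qquad(\mathcal BS)_{pq}=\sum_{\Delta\in\mathcal K}\sqrt{P_p(\Delta)P_q(\Delta)}\;S_{p+\Delta,q+\Delta}. \tag{2}
$$
Let $\hat\sigma(\cos\varphi)=(\sin\varphi+(\pi-\varphi)\cos\varphi)/\pi$ be the arc-cosine kernel, applied entrywise. There is a unique correlation matrix $c$ with $c=\mathcal B\hat\sigma(c)$ (Appendix B). For $g\sim\mathcal N(0,c)$, define
$$
A_1=\sum_p\mu_p\sigma(g_p)^2,\quad A_2=\sum_p\mu_p\sigma'(g_p)^2,\quad v_{ij}=\operatorname{Cov}(A_i,A_j),\quad\omega=\sum_p\mu_p^2. \tag{3}
$$
Write $c_{pq}=\cos\varphi_{pq}$. The joint moments of rectified Gaussians (Cho and Saul, 2009; Jakub and Nica, 2024, Table 1) give
$$
v_{22}=\sum_{p,q}\mu_p\mu_q\Big(1-\frac{2\varphi_{pq}}\pi\Big),\quad v_{12}=v_{22}+\sum_{p,q}\mu_p\mu_q\frac{\sin2\varphi_{pq}}\pi,\quad v_{11}=v_{22}+4\kappa,
$$
where
$$
\kappa=\sum_{p,q}\mu_p\mu_qF(c_{pq}),\qquad F(z)=\frac{3z\sqrt{1-z^2}+2z^2(\pi-\arccos z)}{2\pi}. \tag{4}
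$$
Finally, with $\Pi_{pq}=\sqrt{\psi_p\psi_q}\,(H^\top H)_{pq}$, set
$$
\gamma_r=\kappa-(r+1)\omega,\qquad\rho_0=\operatorname{tr}\Pi,\qquad\rho_1=\sum_{p,q}\Pi_{pq}\hat\sigma(c_{pq}).
$$

### 3.3 Joint limit for the kernel matrix

**Proposition 1 (Existence and universality).** *Let $x_1,\dots,x_m$ be pairwise linearly independent. In the joint limit,*
$$
\Big(f(x_1),\ C^{-1}\big[\Theta(x_i,x_j)\big]_{i,j\le m}\Big)
$$
*converges in law and with all moments. The limit depends only on $m,t,(v_{ij}),\omega,\rho_0,\rho_1$. In particular, it does not depend on the inputs.*

**Proof.** See Appendix D, where Eq. (20) gives the Laplace transform of the limit.

### 3.4 Closed form for the diagonal

**Setup.** Let $(M_1,M_2)$ be a Brownian motion with covariance $(v_{ij})$, let $B$ be a standard Brownian motion, and let $\zeta\sim\mathcal N(0,1)$, all independent. Define
$$
X_s=e^{M_1(s)-v_{11}s/2},\quad\Gamma_s=2\gamma_1s+M_2(s)-M_1(s)+2\sqrt\omega B(s),\quad R_s=\int_0^se^{\Gamma_s-\Gamma_u}du. \tag{5}
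$$

**Proposition 2 (Law of the diagonal NTK).** *In the joint limit, $(f(x),\Theta(x,x)/C)$ converges in law and with all moments to*
$$
f_t=\sqrt{\rho_1X_t}\,\zeta,\qquad\Theta_t=\rho_0X_tR_t+2\omega f_t^2\int_0^tR_s\,ds. \tag{6}
$$
*Moreover,*
$$
\mathbb E\,\Theta_t=\rho_1t-(\rho_1-\rho_0)\frac{1-e^{-2\omega t}}{2\omega}, \tag{7}
$$
*and $\mathbb E\,\Theta_t^2$ is given by the triangular linear system (21).*

**Proof.** See Appendix E.

### 3.5 Lyapunov spectrum of the Jacobian

**Setup.** Suppose that no filter patch of $x$ vanishes. Differentiate the normalized representation $x^{(L)}/\|x^{(L)}\|_\psi$ with respect to $x$. Singular values are taken in the $\psi$-norms, on the orthogonal complement of $x$.

**Proposition 3 (Spectrum).** *In the joint limit, the singular values converge in law to $s_1(t)\ge s_2(t)\ge\cdots$. As $t\to\infty$, in probability,*
$$
\frac{\log s_r(t)}t\to\gamma_r\quad(1\le r<C_0|\Lambda|),\qquad\frac1t\log\frac{\Theta_t}{X_t}\to2\max(\gamma_1,0).
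$$

**Proof.** See Appendix E.

## 4 Examples

All values in this section are derived; we report no simulations.

**Proposition 4 (Square feature maps).** *For $3\times3$ filters on $n\times n$ maps, $\gamma_1>0$ if and only if $n\ge3$. For $n\ge2$, $\omega=9/(4(n+1)^2)$. As $n\to\infty$, we have $(v_{11},v_{12},v_{22})\to(5,1,1)$, and the number of positive exponents is $(4/9+o(1))n^2$.*

**Proof.** See Appendix F.

**Dispersion.** Solving (21) gives the following values. In the second row, $n\to\infty$ is taken after the joint limit.

| Architecture | $(v_{11},v_{12},v_{22})$ | $\omega$ | $\gamma_r$ | $\mathbb E\Theta_t^2/(\mathbb E\Theta_t)^2$ |
|---|---|---|---|---|
| MLP (one site) | $(5,1,1)$ | $1$ | $-r$ | $e^{5t}\big(\frac13+\frac{6t-1+e^{-6t}}{27t^2}\big)$ |
| CNN, large maps, $H=I$ | $(5,1,1)$ | $0$ | $1$ | $\frac{e^{5t}-(1+4t)e^t}{8t^2}$ |

The first row lies between $e^{5t}/3$ and $e^{5t}$, in agreement with the bounds of Hanin and Nica (2020b). The second shows that adding pixels does not make the kernel concentrate.

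**Pooling.** For $H=I$ we have $\rho_1=\rho_0$, so the mean kernel per layer is constant. For global average pooling on more than one site, $\rho_1>\rho_0$. By (7), the mean per layer then rises from $\rho_0$ to $\rho_1$ as $L/C$ grows.

## 5 Conclusion

Zero-padded ReLU CNNs have a nontrivial joint limit governed by $L/C$. The limiting NTK is random but carries no information about the angles between inputs. The scale of the signal fluctuates at rate $1/C$ per layer even for large images, while the singular values of the Jacobian separate at the slower rate $\omega/C$.

## 6 Limitations and Future Work

**Architectures.** We assume ReLU, Gaussian weights, no biases and a fixed image size. Zero padding is what makes the spatial statistics relax quickly. Circular padding and tanh, as used in the experiments of Matveev et al. (2026), are not covered.

**Scope of the law.** The results concern initialization. Off-diagonal entries are characterized through a diffusion, without a closed form.

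## A A Weighted Top-Layer Reduction

**Setup and notation.** Constants $K$ do not depend on $C$ or $\ell$. A superscript $+$ denotes the next layer, and $\mathcal F_\ell$ contains all randomness up to layer $\ell$. For fields $y,y'\in\mathbb R^{C_\ell\times\Lambda}$, put
$$
S(y,y')_{pq}=\frac1{C_\ell}\sum_jy_{jp}y'_{jq},\qquad\langle y,y'\rangle=\sum_p\mu_pS(y,y')_{pp}.
$$
The *signal* $h_{jp}=x^{(\ell)}_{jp}/\sqrt{\psi_p}$ has norm $\|x^{(\ell)}\|_\psi$. It satisfies $h^+=\sigma(w*h)$, where
$$
(w*y)_{jp}=C_\ell^{-1/2}\sum_{i,\Delta}w_{ji\Delta}\sqrt{P_p(\Delta)}\,y_{i,p+\Delta}.
$$
Given $\mathcal F_\ell$, the channels of $(w*y,w*y')$ are i.i.d. centered Gaussian vectors with cross-covariance $\mathcal BS(y,y')$.

A *tangent* at $h$ is a field that evolves by
$$
\dot h^+=\sigma'(w*h)\odot\big(w*\dot h+C^{-1/2}\dot w*h\big). \tag{8}
$$
The *source* $\dot w$ is either zero or an independent copy of $w$. The signal itself is a source-free tangent.

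### A.1 Conservation of overlaps

**Lemma 1.** *Suppose that $w*h$ has positive conditional variance at every site. For source-free tangents $y,y'$ at $h$,*
$$
\mathbb E[S(y^+,y'^+)_{pp}\mid\mathcal F_\ell]=(\mathcal BS(y,y'))_{pp},\qquad\mathbb E[\langle y^+,y'^+\rangle\mid\mathcal F_\ell]=\langle y,y'\rangle. \tag{9}
$$
*Without the variance assumption, (9) holds for $y=y'=h$, and holds with $\le$ for $y=y'$.*

*Proof.* Let $(g,u,u')$ be the values of $(w*h,w*y,w*y')$ at one unit. A global sign flip preserves their law and the product $uu'$. Also $\sigma'(g)^2+\sigma'(-g)^2=2$ for $g\ne0$. Hence $\mathbb E[\sigma'(g)^2uu']=\mathbb E[uu';g\ne0]$, which gives the claims at each site. On the diagonal, $\mathcal B$ acts as the Markov kernel $P$. This kernel preserves $\mu$, because $\mu_pP_p(q-p)=\psi_p\psi_q/\lambda$ is symmetric. ∎

A source adds at most $\|h\|^2/C$ to the conditional mean of $\|\dot h^+\|^2$. Let $N=\|h\|^2+\|\dot h\|^2$. Then $N^+/N$ is conditionally an average of $C$ i.i.d. variables with mean at most $1+1/C$ and uniformly bounded moments. Expanding the $k$-th power gives
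$$
\mathbb E[(N^+)^k\mid\mathcal F_\ell]\le(1+K_k/C)N^k. \tag{10}
$$

### A.2 The defect between nearby inputs

Let $h^1,\dots,h^m$ be signals. Each may be rescaled by a positive constant at any layer, since later layers commute with rescaling. Fix $\tau>0$. A *family* consists of:

- the signal $y^0=h^1$;
- the difference quotients $y^i=(h^i-h^1)/\tau$ for $2\le i\le m$;
- finitely many tangents $y^k$, $k>m$, where $y^k$ is a tangent at $h^{i(k)}$.

Its *array* is $S^{kl}=S(y^k,y^l)$, and its *overlap matrix* is $G^{kl}=\langle y^k,y^l\rangle$. We use coordinates $(X,\alpha,\Sigma)$ defined by
$$
G=X\begin{pmatrix}1&\alpha^\top\\ \alpha&\Sigma+\alpha\alpha^\top\end{pmatrix}. \tag{11}
$$

At one unit, let $g$ be the pre-activation of $y^0$, and let $u$ collect those of the other fields. Set $u^1=0$. The outputs are $\sigma(g)$ and $\sqrt2\,\phi(g/\tau,u)$, where
$$
\phi^i(b,u)=(b+u^i)_+-b_+\quad(i\le m),\qquad\phi^k(b,u)=u^k\mathbf 1\{b+u^{i(k)}>0\}\quad(k>m).
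$$
The matrix $\Xi=\phi(u-\phi)^\top+(u-\phi)\phi^\top$ vanishes unless $|b|\le|u|$. Define
$$
\mathcal D(\Sigma)=-\frac1{\sqrt{2\pi}}\,\mathbb E_{u\sim\mathcal N(0,\Sigma)}\int_{\mathbb R}\Xi(b,u)\,db. \tag{12}
$$
This is the Gaussian expectation of a continuous function that is homogeneous of degree three. So $\mathcal D$ is continuous, homogeneous of degree $3/2$, and smooth on positive definite matrices.

**Lemma 2.** *Let $(g,u)$ be centered Gaussian with $q=\mathbb Eg^2>0$, and let $y=\sqrt2\phi(g/\tau,u)$. As $\tau\to0$, locally uniformly in the covariance,*
$$
\mathbb E\,yy^\top=\mathbb E\,uu^\top+\tau q^{-1/2}\mathcal D(\operatorname{Cov}(u\mid g))+o(\tau),\qquad\mathbb E\,\sigma(g)y=\mathbb E\,gu+O(\tau^2).
$$

*Proof.* Almost surely $\phi(-b,-u)=\phi(b,u)-u$. The sign flip therefore gives
$$
\mathbb E\,yy^\top=\mathbb E\,uu^\top-\mathbb E\,\Xi,\qquad\mathbb E\,\sigma(g)y=\mathbb E\,gu+\mathbb E[g_+(\phi-u)+(-g)_+\phi].
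$$
Both corrections are supported on $|g|\le\tau|u|$. Write $u=\beta g+\operatorname{Cov}(u\mid g)^{1/2}\xi$ with $\xi$ standard Gaussian, and substitute $g=\tau b$ in the integral over $g$. For small $\tau$, the support lies in $|b|\le K|\xi|$. Dominated convergence, along any convergent sequence of covariances, gives the first claim. The second correction has an extra factor $|g|=\tau|b|$. ∎

Let $\vartheta_{ij}^2=\operatorname{Var}(u^i-u^j)$ for $u\sim\mathcal N(0,\Sigma)$ and $i,j\le m$. Let $e_{ij}$ be the vector with $e_{ij}\cdot u=u^i-u^j$. Then
$$
e_{ij}^\top\mathcal De_{ij}=-\frac{2\vartheta_{ij}^3}{3\pi},\qquad\mathcal D^{kk}=0\ \ (k>m),\qquad\mathcal D(\Sigma)\succeq-K\sqrt{\operatorname{tr}\Sigma}\;\Sigma. \tag{13}
$$
The first identity follows from $\int e_{ij}^\top\Xi e_{ij}\,db=|u^i-u^j|^3/3$. The second holds because $\phi^k(u^k-\phi^k)=0$. The third follows from $e^\top\Xi e\le\frac12(e\cdot u)^2\mathbf 1\{|b|\le|u|\}$, valid for every vector $e$, and Cauchy–Schwarz.

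## B Relaxation of the Spatial Statistics

The operator $\mathcal B$ acts separately on each *stripe* $\{(p,q):q-p=\text{const}\}$. On the diagonal it is the irreducible aperiodic kernel $P$. On any other stripe, conjugation by $\sqrt{\psi_p\psi_q}$ turns it into $\lambda^{-1}$ times a proper principal submatrix of the matrix in Sec. 3.1. By Perron–Frobenius, its spectral radius there is less than one.

Since $\hat\sigma$ is 1-Lipschitz, some iterate of $c\mapsto\mathcal B\hat\sigma(c)$ is a contraction on correlation matrices. This defines $c$.

The *relaxed array* with overlap matrix $G$ is
$$
S_*(G)^{kl}=X\big(\alpha^k\alpha^l\,\hat\sigma(c)+\Sigma^{kl}I\big),\qquad\alpha^0=1,\ \ \Sigma^{0l}=0. \tag{14}
$$

**Lemma 3.** *For all $\eta,K>0$ there are $j$ and $\tau_0>0$ such that the following statements hold at layer $\ell+j$ with conditional probability $1-e^{-\Omega(C)}$, uniformly in the state at layer $\ell$.*

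*(a) Two signals that are nonzero at layer $\ell$ have angle at most $\eta$, and each satisfies $|S(h,h)_{pp}/\|h\|^2-1|\le\eta$ for all $p$.*

*(b) Suppose that at layer $\ell$ a family has $X=1$, $\operatorname{tr}G\le K$, $\min_pS^{00}_{pp}\ge1/2$ and $\tau\le\tau_0$. Then its array is within $\eta$ of $S_*(G)$.*

*Proof.* For a continuous self-map $\Psi$ of a compact set $\mathcal S$, the iterates approach $\mathcal A=\bigcap_j\Psi^j(\mathcal S)$ uniformly, and $\Psi(\mathcal A)=\mathcal A$. In particular, every point of $\mathcal A$ has an infinite backward orbit in $\mathcal A$. By Bernstein's inequality and uniform continuity, the empirical arrays follow their mean map for any fixed number of layers, to any fixed accuracy, with probability $1-e^{-\Omega(C)}$. It therefore suffices to identify $\mathcal A$.

(a) Normalize both signals. Let $q,q',r$ be the diagonals of $S(h,h)$, $S(h',h')$ and $S(h,h')$. The mean map is
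$$
q^+=Pq,\qquad q'^+=Pq',\qquad r^+=\sqrt{q^+q'^+}\;\hat\sigma\big(Pr/\sqrt{q^+q'^+}\big).
$$
On $\mathcal A$ we have $q=q'=1$, and hence $\min r^+\ge\hat\sigma(\min r)$. Since $\hat\sigma(z)>z$ for $z<1$, this forces $r=1$.

(b) We have $\sqrt2\phi(g/\tau,u)=\sigma'(g)u$ unless $|g|\le\tau|u|$, and the sources have variance $O(1/C)$. So as $\tau\to0$ and $C\to\infty$, the mean map converges to
$$
\Psi(S)^{kl}_{pq}=\mathbb E[\sigma'(g_p)\sigma'(g_q)u^k_pu^l_q],\qquad(u^k)\sim\mathcal N(0,\mathcal BS),\quad g=u^0.
$$
The convergence is locally uniform, and $\Psi$ is continuous, where all $S^{00}_{pp}>0$. By Lemma 1, $\Psi$ preserves $G$ and maps the compact set in the statement to itself. On $\mathcal A$, we have $S^{kl}_{pp}=G^{kl}$ for all $p$. The map $\Psi$ commutes with subtracting $\alpha^ky^0$ from $y^k$, so we may assume $\alpha=0$.

Now follow a backward orbit in $\mathcal A$.

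1. The contraction above gives $S^{00}=\hat\sigma(c)$.
2. For $k\ne0$, the variable $u^k_p$ is independent of $g_p$. Gaussian integration by parts in $u^k_p$ gives
$$
\Psi(S)^{k0}_{pq}=(\mathcal BS^{k0})_{pq}\,\mathbb E[\sigma'(g_p)\sigma'(g_q)].
$$
The last factor lies in $[0,1]$, so the spectral radius bound forces $S^{k0}=0$.
3. Hence the fields $u^k$, $k\neq0$, are independent of $g$. The same formula then holds with $S^{kl}$ in place of $S^{k0}$, so $S^{kl}$ vanishes off the diagonal.

Thus $S=S_*(G)$ on $\mathcal A$. ∎

## C The Diffusion Limit

Let $B$ be a vector and $\mathbf B$ a matrix of independent standard Brownian motions, independent of $(M_1,M_2)$. Let $J^{kl}=1$ if $y^k$ and $y^l$ are tangents with the same nonzero source, and $J^{kl}=0$ otherwise. Consider
$$
\begin{aligned}
dX&=X\,dM_1,\qquad d\alpha=\sqrt{2\omega}\,\Sigma^{1/2}dB,\\
d\Sigma&=\Sigma\,d(M_2-M_1)+\sqrt\omega\,\Sigma^{1/2}(d\mathbf B+d\mathbf B^\top)\Sigma^{1/2}\\
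&\quad+\big[(v_{11}-v_{12}-2\omega)\Sigma+\mathcal D(\Sigma)+J\big]ds.
\end{aligned} \tag{15}
$$

**Well-posedness.** The coefficients are smooth while $G\succ0$. Put $U_{ij}=1/\vartheta_{ij}$. By (13) and Itô's formula, each of $X$, $U_{ij}$ and $\Sigma^{kk}$ ($k>m$) solves an equation $dV=a\,ds+V\,dZ$. Here $Z$ has bounded drift and volatility, and $a\ge0$ is constant; for $U_{ij}$, it is $a=1/(3\pi)$. With $\mathcal E$ the stochastic exponential of $Z$ from the starting time $s_0$,
$$
V_s=\mathcal E_s\Big(V_{s_0}+a\int_{s_0}^s\mathcal E_u^{-1}du\Big). \tag{16}
$$
These quantities neither vanish nor explode, so $\operatorname{tr}\Sigma$ stays finite.

Next, $\log\det\Sigma$ is a Brownian motion with constant drift plus $\int\operatorname{tr}\Sigma^{-1}(\mathcal D+J)\,ds$. By (13) and $J\succeq0$, it is bounded below on finite intervals. Hence (15) has a unique global solution in $\{G\succ0\}$, whose law is continuous in the starting point.

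**Lemma 4.** *Take $\tau=1/C$. Let $\ell_0$ exceed a suitable constant, with $\ell_0/C\to s_0<t$. Suppose that the overlap matrix of a family at layer $\ell_0$ converges in law to a positive definite matrix. Then the overlap matrices at layers $\lfloor sC\rfloor\geq\ell_0$ converge in law to the solution of (15), and $S-S_*(G)\to0$ in probability at layer $L$. The same holds conditionally on $\mathcal F_{\ell_0}$-events of non-vanishing probability.*

*Proof.* We use Theorem 7.4.1 of Ethier and Kurtz (1986) in the following localized form. Suppose that an SDE has locally Lipschitz coefficients and does not leave an open set. Adapted sequences with convergent initial laws converge to it if, until they exit any compact subset:

- their increments have conditional fourth moments $O(C^{-2})$;
- their accumulated conditional means and covariances differ from the integrals of its drift and diffusion matrix by $o(1)$, uniformly in probability.

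The first condition holds because $G^+$ is an average of $C$ conditionally i.i.d. matrices whose mean is $G+O(1/C)$.

For the second, apply Lemma 3(a) and a union bound over $O(C)$ layers. With probability $1-o(1)$, all layers beyond a constant have $\min_pS^{00}_{pp}\ge X/2$. By Lemma 3(b), for any $\eta>0$, all but a bounded number of layers before the exit then have $\|S-S_*(G)\|\le\eta$. The exceptional layers contribute $O(1/C)$. By continuity, it suffices to compute the coefficients at $S_*(G)$.

*Drift.* Each site has $q=X$ and $\operatorname{Cov}(u\mid g)=X\Sigma+o(1)$. The $\mu$-average of the pre-activation covariances is exactly $G$ plus the source covariance, whether or not the array is relaxed. The source covariance is $X(J+o(1))/C$. By Lemmas 1 and 2,
$$
C\,\mathbb E[G^+-G\mid\mathcal F_\ell]\to X\operatorname{diag}(0,\mathcal D(\Sigma)+J).
$$

*Covariance.* In the limit, one channel has pre-activations $\sqrt Xg$ and $\sqrt X(\alpha g+\Sigma^{1/2}\xi)$. Here $g\sim\mathcal N(0,c)$, and the $\xi_p$ are independent standard Gaussian vectors. Put
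$$
A_3=\sum_p\mu_p\sigma(g_p)\sigma'(g_p)\xi_p,\qquad A_4=\sum_p\mu_p\sigma'(g_p)^2(\xi_p\xi_p^\top-I).
$$
Given $g$, these are centered and uncorrelated. So they are also uncorrelated with $A_1$ and $A_2$. Since $\mathbb E\sigma^2\sigma'^2=\mathbb E\sigma'^4=2$, their covariances are those of $\sqrt{2\omega}B(1)$ and $\sqrt\omega(\mathbf B(1)+\mathbf B(1)^\top)$.

Write bars for channel averages. Apart from the drift above, one layer acts in the coordinates (11) by
$$
X^+=X\bar A_1,\quad\alpha^+=\alpha+\Sigma^{1/2}\frac{\bar A_3}{\bar A_1},\quad\Sigma^+=\Sigma^{1/2}\Big(\frac{\bar A_2I+\bar A_4}{\bar A_1}-\frac{\bar A_3\bar A_3^\top}{\bar A_1^2}\Big)\Sigma^{1/2}.
$$
Expanding to second order around $\bar A_1=\bar A_2=1$ and $\bar A_3=0$, $\bar A_4=0$ gives the coefficients of (15). ∎

## D Proof of Proposition 1

**Step 1: Gaussian probes.** By (10), the head's contribution to $\Theta$ has bounded moments, so we discard it. Take independent sources $\dot w^1,\dots,\dot w^m$. Let $\dot h^{ia}$ be the tangent at input $i$ with source $\dot w^a$, started from zero. Let $\dot f^{ia}$ be its image under the head.

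Then $\dot f^{ia}=C^{-1/2}\dot w^a\cdot\nabla_wf(x_i)$. For $z\in\mathbb R$ and $\nu\in\mathbb R^{m\times m}$, integrating out the sources gives
$$
\mathcal L_C:=\mathbb E\exp\Big(\mathrm izf(x_1)-\frac{\operatorname{tr}(\nu^\top\Theta\nu)}{2C}\Big)=\mathbb E\exp\Big(\mathrm izf(x_1)+\mathrm i\sum_{i,a}\nu_{ia}\dot f^{ia}\Big). \tag{17}
$$
By (10), all moments of $f(x_1)$ and $\dot f^{ia}$ are bounded, and hence so are those of $\Theta/C$. The transforms (17) determine the joint law. It remains to show that they converge to an input-independent limit. For $m=1$, skip Steps 2 and 3.

**Step 2: early angles.** Let $\theta_{ij}(\ell)$ be the angle between $h^i$ and $h^j$, and put $U^C_{ij}(s)=1/(C\theta_{ij}(\lfloor sC\rfloor))$. Define the cubes
$$
\mathcal Q_s(\eta)=\frac s{3\pi}[1-\eta,1+\eta]^{\binom m2}.
$$
We claim that for small fixed $\eta$ and small $\delta$,
$$
\liminf_C\,\mathbb P\big(U^C(\delta)\in\mathcal Q_\delta(\eta)\big)\ge1-K\delta. \tag{18}
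$$

Fix a pair of inputs. The odd part of $\sigma(z)$ is $z/\sqrt2$, so the conditional mean of their next overlap matrix dominates half the current one. By the law of large numbers, $\cot\theta(\ell_1)$ is bounded in probability at any fixed layer $\ell_1$.

At layer $\ell\ge\ell_1$, rescale the two signals to $y^0$ and $y^0+\tau y^2$, with $y^0,y^2$ orthonormal and $\tau=\tan\theta(\ell)$. If $\ell_1$ is large, Lemma 3 makes $\tau$ as small, and this pair as close to relaxed, as we wish. This holds for all $\ell\le C$ with $\theta(\ell)>0$, with probability $1-o(1)$. Here part (b) is applied to the pair formed $j$ layers earlier. That pair stays nearly orthonormal, so orthonormalizing it again changes its array only slightly.

The next angle is exactly
$$
\cot\theta(\ell+1)=\frac{(G^+)^{00}/\tau+(G^+)^{02}}{\sqrt{\det G^+}}.
$$
By Lemma 2 and (13), the value of the right side at $\mathbb E[G^+\mid\mathcal F_\ell]$ is $\cot\theta(\ell)+(1+\eta_\ell)/(3\pi)$, with $|\eta_\ell|\le\eta/2$. Thus
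$$
\cot\theta(\ell+1)=e^{\chi_\ell}\Big(\cot\theta(\ell)+\frac{1+\eta_\ell}{3\pi}\Big).
$$
Set $\chi_\ell=0$ if relaxation fails or if $G^+$ is more than $1/10$ from its mean. With probability $1-o(1)$ this never happens, and the angle stays positive.

Taylor's formula gives $|\mathbb E[\chi_\ell\mid\mathcal F_\ell]|+\mathbb E[\chi_\ell^2\mid\mathcal F_\ell]\le K/C$. By Doob's inequality, all partial sums up to layer $\delta C$ are at most $\eta/10$ in absolute value, with probability at least $1-K\delta$. Iterating the recursion proves (18).

**Step 3: forgetting the inputs.** Consider a family without tangents. The numbers $U_{ij}$ are coordinates for $\Sigma$. They range over an open cone containing the all-ones vector, which represents a regular simplex. Fix $\eta$ so that this cone contains $\mathcal Q_1(3\eta)$.

In the equations $dU_{ij}=ds/(3\pi)+U_{ij}\,dZ_{ij}$, the coefficients of the last term are smooth and homogeneous of degree one. Multiply them by a smooth cutoff of degree zero that equals one on $\mathcal Q_1(2\eta)$ and vanishes outside the cone over $\mathcal Q_1(3\eta)$. The new equation is globally Lipschitz. Let $\tilde U$ be its solution with $\tilde U(0)=0$.

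By (16), a solution started in $\mathcal Q_\delta(\eta)$ at time $\delta\ge0$ remains in $\mathcal Q_s(2\eta)$ for all $s\in[\delta,\epsilon]$, with probability at least $1-K\epsilon$. On this event the cutoff is inactive.

Normalize the signals at layer $\lfloor\delta C\rfloor$ and apply Lemma 4, along subsequences, on the event in (18). Note that $C\theta_{ij}-\vartheta_{ij}\to0$ while $G$ stays in a compact set. Then let $\delta\to0$, using continuity of the Lipschitz equation in its starting point. For every continuous $\Phi$ with $|\Phi|\le1$, we obtain
$$
\limsup_C\big|\mathbb E\Phi(U^C(\epsilon))-\mathbb E\Phi(\tilde U(\epsilon))\big|\le K\epsilon, \tag{19}
$$
where $K$ does not depend on $\Phi$.

**Step 4: restarting the tangents.** At layer $\lfloor\epsilon C\rfloor$, divide each signal by its norm. Replace each tangent by $\sqrt\epsilon$ times an independent field of standard Gaussians.

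The gates are unchanged, and (8) is linear in the tangent and the source term. By Lemma 1, the discarded and the added tangents contribute $O(\epsilon)$ to the second moment of $\dot f^{ia}$. By (10), the squared norms that we divide by have mean one and variance $O(\epsilon)$. The change in (17) therefore tends to zero with $\epsilon$, uniformly in large $C$.

Up to $o(1)$, the new family starts from $X=1$, $\alpha=0$ and $\Sigma=\operatorname{diag}(\Sigma(U),\epsilon I)$, where $U=U^C(\epsilon)$. Given $\mathcal F_L$, the head outputs are Gaussian with covariances $\sum_{p,q}\Pi_{pq}S^{kl}_{pq}$. In view of (14), define
$$
\Phi_\epsilon(U)=\iota(U)\,\mathbb E\exp\Big(-\frac{X_t}2\big[\rho_1(z+\nu\cdot\alpha_t)^2+\rho_0\,\nu^\top\Sigma_t\nu\big]\Big).
$$
Here (15) starts from the above point at time $\epsilon$, and $\nu$ is read as a vector on the tangent coordinates. The continuous cutoff $\iota\in[0,1]$ equals one on $\mathcal Q_\epsilon(2\eta)$ and zero off $\mathcal Q_\epsilon(3\eta)$.

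Apply Lemma 4, and apply (19) to both $\Phi_\epsilon$ and $\iota$. This shows that $\limsup_C|\mathcal L_C-\mathbb E\Phi_\epsilon(\tilde U(\epsilon))|\to0$ as $\epsilon\to0$. Hence both limits in
$$
\lim_{C\to\infty}\mathcal L_C=\lim_{\epsilon\to0}\mathbb E\,\Phi_\epsilon(\tilde U(\epsilon)) \tag{20}
$$
exist and agree. The right side involves only the constants listed in Proposition 1. ∎

## E Proofs of Propositions 2 and 3

### E.1 The diagonal law

For $m=1$ there is one tangent, with $\mathcal D=0$ and $J=1$. The equation for $\Sigma$ is then scalar and linear. Its multiplicative part has logarithmic drift
$$
v_{11}-v_{12}-2\omega-\tfrac12(v_{11}-2v_{12}+v_{22}+4\omega)=2\gamma_1.
$$
By (16), $(X,\Sigma)$ converges as $\epsilon\to0$ to $(X,R)$ in (5). Given these paths, $\alpha_t\sim\mathcal N(0,2\omega\int_0^tR_s\,ds)$.

So (20) is the characteristic function of $(f_t,\ \alpha_tf_t+\sqrt{\rho_0X_tR_t}\,\zeta')$, with $\zeta'$ an independent standard Gaussian. Given $\zeta$ and the paths, the second coordinate is centered Gaussian with variance $\Theta_t$. Thus (20) equals $\mathbb E\exp(\mathrm izf_t-\nu^2\Theta_t/2)$, which proves (6).

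Put $Y=XR$ and $Q=X\alpha^2$. Then $\Theta_t$ has the law of $\rho_0Y_t+\rho_1Q_t$. Itô's formula gives
$$
dY=(X-2\omega Y)ds+Y(dM_2+2\sqrt\omega\,d\mathbf B),\qquad dQ=2\omega Y\,ds+Q\,dM_1+2X\alpha\,d\alpha.
$$
The last term has quadratic variation $8\omega YQ\,ds$. All moments are finite, so we may take expectations. This gives $\mathbb EY_t=(1-e^{-2\omega t})/(2\omega)$ and $\mathbb EQ_t=t-\mathbb EY_t$, proving (7).

Writing brackets for expectations, the second moments satisfy
$$
\begin{aligned}
[X^2]'&=v_{11}[X^2], & [XY]'&=(v_{12}-2\omega)[XY]+[X^2],\\
[Y^2]'&=v_{22}[Y^2]+2[XY], & [XQ]'&=v_{11}[XQ]+2\omega[XY],\\
[YQ]'&=(v_{12}-2\omega)[YQ]+[XQ]+2\omega[Y^2], & [Q^2]'&=v_{11}[Q^2]+12\omega[YQ].
\end{aligned} \tag{21}
$$
Initially $[X^2]=1$ and the others vanish. Finally,
$$
\mathbb E\Theta_t^2=\rho_0^2[Y^2]+2\rho_0\rho_1[YQ]+\rho_1^2[Q^2].\qquad∎
$$

### E.2 The spectrum

Start source-free tangents from an orthonormal basis of $x^\perp$. The derivative of $h/\|h\|$ along $y^k$ is $(y^k-\alpha^kh)/\|h\|$. The squared singular values are therefore the eigenvalues of $\Sigma$.

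Since no patch of $x$ vanishes, Lemma 1 applies with high probability for any fixed number of layers. By the law of large numbers, $G$ changes by $o(1)$ over them. Lemma 4 then gives convergence to (15) with $\Sigma_0=I$ and $\mathcal D=J=0$.

Every principal $r\times r$ submatrix of $\Sigma$ solves the same equation in dimension $r$. By Itô's formula, its log-determinant is a Brownian motion with drift
$$
r(v_{11}-v_{12}-2\omega)-\tfrac r2(v_{11}-2v_{12}+v_{22})-\omega r(r+1)=2(\gamma_1+\dots+\gamma_r).
$$
The sum of these minors is within a constant factor of $(s_1\cdots s_r)^2$. This gives the first limit.

For the second, $\Gamma_s=2\gamma_1s+o(s)$ almost surely. Hence both $R_t$ and $\int_0^tR_s\,ds$ equal $\exp(2\max(\gamma_1,0)t+o(t))$, and (6) applies. ∎

## F Proof of Proposition 4

Since $F(1)=1$, we have $\gamma_1=\sum_{p\ne q}\mu_p\mu_qF(c_{pq})-\omega$. All $c_{pq}$ are nonnegative. On $[0,1]$,
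$$
z(3+\pi z-z^2)\le2\pi F(z)\le z(3+2\pi z), \tag{22}
$$
and both bounds are increasing. The lower bound uses $\sqrt{1-z^2}\ge1-z^2$ and $\arcsin z\ge z$.

**Row sums.** The objects $\psi,\mu,P$ and the row sums of $\mathcal B$ factor over the two axes. Let $a=\pi/(n+1)$. On one axis, $\mu_p=\frac2{n+1}\sin^2(pa)$ and $\lambda=1+2\cos a$. For $n\ge2$, $\sum_p\mu_p^2=\frac3{2(n+1)}$ on one axis, which gives the formula for $\omega$.

On one axis, the row sum at $(p,q)$ is $(1+e_p\cdot e_q)/\lambda$, where
$$
e_p=\big(\sqrt{\psi_{p+1}/\psi_p},\ \sqrt{\psi_{p-1}/\psi_p}\big).
$$
Since $\psi_{p\pm1}/\psi_p=\cos a\pm\sin a\cot(pa)$, the vectors $e_p$ move monotonically along a quarter circle. For $|p-q|\le n-2$, it follows that $e_p\cdot e_q\ge e_1\cdot e_{n-1}=1$. The row sum is then at least $2/(1+2\cos a)$. It equals one when $p=q$.

By convexity, $\hat\sigma(z)\ge1/\pi+z/2$. Suppose that all row sums on a stripe are at least $\beta$. Evaluating $c=\mathcal B\hat\sigma(c)$ at the smallest entry of that stripe gives
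$$
c_{pq}\ge\frac{2\beta}{\pi(2-\beta)}. \tag{23}
$$

**The sign of $\gamma_1$.** For $n\ge4$, the off-diagonal pairs with both displacements at most $n-2$ have $\mu\otimes\mu$-mass $(1-2\mu_1^2)^2-\omega\ge0.92-\omega$. Here $\mu_1$ is the one-axis boundary weight. We now use (22) and (23).

- For $n\ge5$, these pairs have $\beta\ge4/9$, $c\ge0.18$ and $F\ge0.1$. Since $\omega\le1/16$, we get $\gamma_1\ge0.1(0.92-\omega)-\omega>0$.
- For $n=4$, they have $\beta\ge0.583$, $c\ge0.26$ and $F\ge0.15$. So $\gamma_1\ge0.15\cdot0.83-0.09>0$.
- For $n=3$, axial neighbors have mass $3/8$, $c\ge0.45$ and $F\ge0.3$. Diagonal neighbors have mass $1/4$, $c\ge0.33$ and $F\ge0.2$. So $\gamma_1\ge0.1625-9/64>0$.
- For $n=2$, off-diagonal row sums are at most $1/2$. Hence $c\le1/2$, then $c\le\hat\sigma(1/2)/2<0.31$, and so $F<1/4$. Thus $\gamma_1<3/16-1/4<0$.
- For $n=1$, $\gamma_1=-1$.

**Large maps.** Fix $\epsilon$ and $j$, and let $p,q$ be at distance at least $\epsilon n$ from the boundary. The row sums at all pairs reachable from $(p,q)$ within $j$ steps tend to one, uniformly. Iterating $c=\mathcal B\hat\sigma(c)$ gives $\liminf_nc_{pq}\ge\hat\sigma^{\circ j}(0)$, which tends to one as $j\to\infty$. The remaining pairs have mass $O(\epsilon)$.

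Hence $c_{pq}\to1$ in $\mu\otimes\mu$-probability. By Sec. 3.2, $(v_{11},v_{12},v_{22})\to(5,1,1)$ and $\kappa\to1$. The number of $r\ge1$ with $(r+1)\omega<\kappa$ is therefore $(4/9+o(1))n^2$. ∎
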